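# A BLACK-BOX LOWER BOUND FOR DYNAMIC PROGRAMMING WITH SHARPENED MACQUEEN BOUNDS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a Markovian decision problem with finite state set $S$ and finite action set $A$. Action $a$ in state $x$ pays $g(x,a)$ and leads to $y$ with probability $p(y;x,a)$. The discount factor is $\alpha<1$, and $t=(1-\alpha)^{-1}$. Write $u_r$ for the return of a policy $r$ and $u^*$ for the optimal return. MacQueen [8] showed that one dynamic programming step, or *sweep*, applied to any trial function $v$ encloses $u^*$ between two translates of $v$. We call the distance between them the *width* at $v$. In his numerical example, the midpoint of the bounds was about 16 to 100 times more accurate than the bounds themselves.

This paper asks what would be gained if the width could always be divided by a fixed number $K>1$. Suppose we are given an *estimator* which, for every trial function, returns bounds $K$ times narrower than MacQueen's. Suppose it does so also when the discount factor is lowered and any function of the state is added to the reward. One might hope to feed its answers back and gain a factor $K$ each time, whatever the value of $t$. However, the width at its answer is only known to be at most $2t/K$ times the previous width.

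We show that this difficulty cannot be avoided. Let $0\le g\le1$, and suppose that $p$ is accessible only through sweeps and the estimator. For every $K>1$ there is $\theta>0$ such that, for $\delta$ below a constant depending on $K$, accuracy $\delta t$ requires on the order of
$$t^{\theta}\log(1/\delta)$$
requests in the worst case. This holds for randomized methods, and it bounds the number of rounds when requests are made in parallel. The exponent can be taken to approach 1 as $K\downarrow1$, the exponent of MacQueen's own algorithm. For $K\ge256$ we also give an algorithm, which shows that the best exponent lies between
$$\frac1{\log(4K\log K)}\qquad\text{and}\qquad\frac1{\log\big(K/(14\log K)\big)}.$$
All logarithms are to base 2. Thus the best exponent is asymptotic to $1/\log K$.

The main result is Theorem 1 of Section 4. It rests on a Markov chain, described in Section 3, which covers a distance polynomial in the elapsed time although, from many starting points, it is unlikely at any given time to be ahead of its start. Theorem 2 gives the same bound for deterministic methods when there is only one action, that is, for value determination. The algorithm is in Section 5. The lower bounds say nothing about methods that read $p$ directly or apply the estimator to other transition laws.

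Porteus [10] refined and extended MacQueen's bounds. Goyal and Grand-Clément [4] and Lee and Ryu [7] proved lower bounds for methods that combine sweeps linearly. In their examples information moves along a path by one state per sweep, a restriction that an estimator with large $K$ removes. Repeated halving of the error is used in [12], and [5] reduces exact solution to approximate solution and value determination. In [6] a problem is reduced to accurately solved problems with smaller discount factors. The closest result in spirit is that of Rozhoň et al. [11], who obtain exact shortest paths from polylogarithmically many approximate computations on modified graphs. In the present model no polylogarithmic bound is possible for fixed $K$.

Several devices are borrowed. The chain has a binary hierarchy like that of the East model [2], and the method of concealing it follows the pattern of oracle arguments such as [9]. The algorithm uses the recursive regularization of Allen-Zhu [1], within a recursion over time scales of the general kind found in [3].

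**2. Notation and preliminaries.** For a function $f$ on $S$ put $\|f\|=\max f-\min f$ and $f^+=\max(f,0)$. Let
$$(Tv)(x)=\max_a\Big[g(x,a)+\alpha\sum_y v(y)p(y;x,a)\Big].$$
Since $T$ preserves order and $T(v+c)=Tv+\alpha c$ for constants $c$, we have $\|Tu-Tv\|\le\|u-v\|$.

For $\kappa\ge0$ and a function $b$ on $S$, the *auxiliary problem* $(\kappa,b)$ has transition law $p$, reward $(g(x,a)+b(x))/(1+\kappa)$ and discount factor $\beta=\alpha/(1+\kappa)$. The original problem is $(0,0)$. Put
$$Dv=Tv+b-(1+\kappa)v,\qquad \mu=1-\alpha+\kappa .$$
The optimal return $z$ of the auxiliary problem is the unique solution of $Dz=0$. By [8, Theorem 1], $Du\ge Dv$ implies $u\le v$. Since $D(v+c)=Dv-\mu c$, this gives MacQueen's bounds
$$v+\mu^{-1}\min Dv\le z\le v+\mu^{-1}\max Dv .$$
Their width is $\|Dv\|/\mu$. We shall use the inequalities
$$\|v-z\|\le\|Dv\|/\mu,\qquad \|Dv\|\le(2+\kappa)\|v-z\|. \tag{1}$$

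A *$K$-estimator* for a problem assigns to each triple $(\kappa,b,v)$ a function $y$ such that
$$y\le z\le y+\frac{\|Dv\|}{K\mu}. \tag{2}$$
MacQueen's lower bound is a 1-estimator.

A *method* is given $S,A,g,\alpha,K$ and learns about $p$ through *requests*. A request is either a sweep, which returns $Tv$ for a chosen $v$, or a call to the estimator. Computation between requests is unrestricted. A *round* is a set of requests chosen before any of their answers is seen. A *$\delta$-solution* is either a function $f$ with $|f(x)-u^*(x)|<\delta t$ for all $x$, or a stationary policy $r$ with $u_r(x)>u^*(x)-\delta t$ for all $x$.

**3. A slow counter.** Fix $K>1$, $t\ge2$, and integers $k\ge2$ and $J\ge1$. Define
$$\varepsilon=1-(1-1/K)^{1/k},\qquad \theta=\frac{1-1/k}{\log(1+1/\varepsilon)}. \tag{3}$$
Then $0<\theta<1$, and $\theta\to1-1/k$ as $K\downarrow1$. Let $L\ge0$ be the largest integer with $(1+1/\varepsilon)^L\le t/2$, and put $n=J2^L$.

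The positions of the counter are the integers $q=\sum_{i=0}^Lq_i2^i$, where $q_i\in\{0,1\}$ for $i<L$ and $q_L\in\{0,\dots,J\}$. At each step a signal is sent to digit 0. A digit receiving a signal acts as follows, each coin succeeding with probability $\varepsilon$.

- If $i<L$ and $q_i=1$, it becomes 0 and at once passes the signal to digit $i+1$.
- If $i<L$ and $q_i=0$, it tosses a coin, becoming 1 on success and remaining 0 on failure.
- If $i=L$, it tosses a coin, becoming $\min(q_L+1,J)$ on success and 0 on failure.

One coin is tossed in each step. Write $q'$ for the next position after success and $q''$ for the next position after failure. Then $q'\le q+1$ and $q''\le q$, while $0'=1$ and $0''=0$. Let $Y_0,Y_1,\dots$ be this chain and $Q$ its transition matrix.

Call $q<n$ a *mark* if $q_i=1$ for every digit index $i\equiv L+1\pmod k$. This places no condition on $q_L$. A mark has a 1 among any $k$ consecutive digits. List the marks as
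$$n-1=c_1>c_2>\dots>c_M\ge0 .$$
Since $(1+1/\varepsilon)^{L+1}>t/2$, their number satisfies
$$M=J\,2^{L-\lfloor(L+1)/k\rfloor}\ge\frac J2\,2^{(L+1)(1-1/k)}\ge\frac J2\Big(\frac t2\Big)^\theta\ge\frac{Jt^\theta}4. \tag{4}$$

**Lemma 1.** (i) If $c$ is a mark and $q\le c$, then $\Pr_q(Y_j>c)\le1/K$ for every $j\ge0$. (ii) $\sum_{j\ge0}\alpha^j\Pr_0(Y_j\ge n)\ge t(\varepsilon/2)^J$.

*Proof.* Give each digit $i$ its own independent coins $\xi_{i,1},\xi_{i,2},\dots$. The coin $\xi_{i,l}$ belongs to the $l$th signal received by that digit, and is ignored if no toss is required.

(i) The chain must visit $c$ before exceeding it. By the Markov property at the first visit, it suffices to take $q=c$.

Let $N_i$ be the number of signals received by digit $i$ in the first $j$ steps. Whether a digit passes on its $l$th signal depends only on its first $l-1$ coins. Thus $N_{i+1}$ is determined by $N_i$ and $\xi_{i,1},\dots,\xi_{i,N_i-1}$. An event $\{N_0=n_0,\dots,N_L=n_L\}$ therefore depends only on the coins $\xi_{i,l}$ with $l<n_i$. Conditional on this event, the last coins $\xi_{i,n_i}$, for $n_i\ge1$, are independent and each fails with probability $1-\varepsilon$.

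Call digit $i$ *touched* if $n_i\ge1$. The touched digits form an initial segment, and a touched digit whose last coin fails is 0 at time $j$. Consider the $k$ highest touched digits, or all touched digits if there are fewer than $k$. With conditional probability at least $(1-\varepsilon)^k=1-1/K$, they are all 0.

In that case $Y_j\le c$. This is clear if fewer than $k$ digits were touched. Otherwise $c$ has a 1 in one of the $k$ places considered. The higher digits are unchanged, and the lower digits cannot make up for the loss of this 1.

(ii) Whenever digit $i$ receives a signal, all lower digits have just become 0. Starting from 0, the intervals between its signals are therefore independent copies of a random variable $Z_i$, with $Z_0=1$. For $i<L$, the number of signals that digit $i$ receives per signal passed on has mean $1+1/\varepsilon$ and is independent of the lower digits. Hence $EZ_L=(1+1/\varepsilon)^L\le t/2$, and
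$$E\alpha^{Z_L}\ge1-EZ_L/t\ge1/2 .$$
Now $Y_j\ge n$ exactly when digit $L$ has received at least $J$ signals and its last $J$ coins have succeeded. If $\sigma$ is the time of its $J$th signal, the sum in (ii) equals
$$\varepsilon^J\sum_j\alpha^j\Pr(\sigma\le j)=\varepsilon^Jt\,(E\alpha^{Z_L})^J\ge t(\varepsilon/2)^J .$$
This completes the proof.

**4. The lower bound.** We conceal the counter among states that earn nothing. Fix an integer $B\ge1$. Let $S$ consist of known states $x_q$ for the positions $q\ge n$, a state $s$, and a set $\Omega$ of $N=20Bn^2$ further states. Choose distinct $x_0,\dots,x_{n-1}\in\Omega$ uniformly at random. Let $R$ be the set of states different from every $x_q$, so that $s\in R$. The reward depends only on the state. It is 1 at $x_q$ for $q\ge n$, and 0 elsewhere. Since $2^L\le t/2$, there are at most $6BJ^2t^2$ states.

An action is a pair $(a',a'')\in S\times S$. With probability $\varepsilon$ a move to $a'$ is attempted. It is carried out if $a'\in R$, or if the present state is $x_q$ and $a'=x_{q'}$. With probability $1-\varepsilon$ a move to $a''$ is attempted, under the same rule with $q''$ in place of $q'$. An attempt that is not carried out leads to $s$.

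Thus the decision maker, in effect after seeing the coin, may follow the counter or retire permanently to $R$, within which he moves freely. We have $Tv=g+\alpha Hv$, where, with $m=\max_Rv$,
$$(Hv)(x)=m\quad(x\in R),\qquad (Hv)(x_q)=\sum_lQ(q,l)\max\big(v(x_l),m\big). \tag{5}$$
Following the counter forever is permitted, so Lemma 1(ii) gives
$$u^*=0\ \text{ on }R,\qquad u^*(x_0)\ge t(\varepsilon/2)^J. \tag{6}$$

Put $c_i=-1$ for $i>M$. Let $\Lambda_i$ be the indexed list $(x_q:q>c_i)$, and let
$$R_i=R\cup\{x_q:q\le c_i\}$$
be the set of unlisted states. The list $\Lambda_1$ is not random. Define $H_i$ by (5) with $R_i$ in place of $R$, using the second formula only for $q>c_i$. The operator $H_i$ is determined by $\Lambda_i$, since every maximum involving an unlisted $x_l$ equals $\max_{R_i}v$. For $i>M$ we have $H_i=H$.

Call a function $f$ *quiet at $i$* if $\max_{R_i}f=\max_Rf$.

**Lemma 2.** Suppose that $v$ and $h$ are quiet at $i$, and let $0\le\beta<1$. Define $z,y,d$ by
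$$z=h+\beta Hz,\qquad y=h+\beta H_{i+1}y,\qquad d=h+\beta Hv-v .$$
Then (i) $Hv=H_{i+1}v$, and (ii) $y\le z\le y+\|d\|/(K(1-\beta))$.

*Proof.* There is nothing to prove if $i\ge M$. Otherwise let $c=c_{i+1}$ and $m=\max_Rv$.

(i) The maximum of $v$ on $R_{i+1}$ is also $m$. If $q\le c$, both successors of $q$ are at most $c+1\le c_i$, so $(Hv)(x_q)=m=(H_{i+1}v)(x_q)$. At the other states the two formulas coincide.

(ii) Put $\zeta=(1-\beta)^{-1}\max_Rh$. Taking maxima over $R$ and $R_{i+1}$ in the equations for $z$ and $y$ gives
$$z=h+\beta\zeta\ \text{ on }R,\qquad y=h+\beta\zeta\ \text{ on }R_{i+1},$$
and $\max_Rz=\max_Ry=\max_{R_{i+1}}y=\zeta$. It follows that $Hy\ge H_{i+1}y$. Hence $y\le h+\beta Hy$, and so $y\le z$.

For the other inequality, define functions of the position by
$$G(q)=(z(x_q)-\zeta)^+,\qquad \psi(q)=(v(x_q)-m)^+,\qquad \eta(q)=h(x_q)-(1-\beta)\zeta .$$
By (5),
$$z(x_q)=h(x_q)+\beta\zeta+\beta(QG)(q),\qquad G=(\eta+\beta QG)^+. \tag{7}$$
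Evaluating $d$ at a point of $R$ where $v=m$ shows that $\min d\le(1-\beta)(\zeta-m)$. Also,
$$\begin{aligned}h(x_q)&=d(x_q)+v(x_q)-\beta m-\beta(Q\psi)(q)\\&\le\max d+(1-\beta)m+\psi(q)-\beta(Q\psi)(q).\end{aligned}$$
Together these give $\eta\le\|d\|+\psi-\beta Q\psi$. For $q\le c$, quietness gives $\eta(q)\le0$ and $\psi(q)=(Q\psi)(q)=0$. Thus, if $\chi$ is the indicator of $\{q>c\}$,
$$\eta\le\|d\|\chi+\psi-\beta Q\psi .$$
The right side equals $\Phi-\beta Q\Phi$, where
$$\Phi=\psi+\|d\|\sum_{j\ge0}\beta^jQ^j\chi\ge0 .$$
Therefore $\Phi\ge(\eta+\beta Q\Phi)^+$. Iterating the order-preserving contraction in (7) gives $G\le\Phi$. For $q\le c$, Lemma 1(i) now yields
$$z(x_q)-y(x_q)=\beta(QG)(q)\le\beta(Q\Phi)(q)=\Phi(q)\le\frac{\|d\|}{K(1-\beta)}.$$
On $R$ we have $z-y=0$. For $q>c$,
$$z(x_q)-y(x_q)=\beta\sum_lQ(q,l)\big[\max(z(x_l),\zeta)-\max(y(x_l),\zeta)\big]\le\beta\max(z-y).$$
A positive maximum of $z-y$ must therefore occur at some $x_q$ with $q\le c$, and (ii) follows.

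We can now specify the estimator. Given $(\kappa,b,v)$, put $h=(g+b)/(1+\kappa)$ and $\beta=\alpha/(1+\kappa)$. Take the least $i$ at which both $v$ and $h$ are quiet, which is at most $M+1$, and return the function $y$ of Lemma 2. Since $\|d\|/(1-\beta)=\|Dv\|/\mu$, this is a $K$-estimator for every choice of $x_0,\dots,x_{n-1}$.

**Theorem 1.** Let $K>1$ and $t\ge2$, let $k\ge2$, $J\ge1$ and $B\ge1$ be integers, and define $\varepsilon,\theta$ by (3). Let $0<\delta\le\frac12(\varepsilon/2)^J$. Suppose that a method, possibly randomized, uses at most
$$Jt^\theta/4-2$$
rounds of at most $B$ requests each. On the random problem above, with the estimator just defined, it finds a $\delta$-solution with probability less than $1/4$.

This remains true if each sweep also reports a maximizing action at every state, with ties broken as in the proof, and the transition probabilities of these actions.

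*Proof.* Fix an ordering of $S$. In a sweep at $v$, let $x^*$ be the first maximizer of $v$ on $R$. The action reported on $R$ is $(x^*,x^*)$. At $x_q$ its first coordinate is $x_{q'}$ if $v(x_{q'})>v(x^*)$, and $x^*$ otherwise. The second coordinate is chosen likewise with $q''$.

By conditioning on its random choices, we may assume the method deterministic. Let it use $\nu$ rounds, where $\nu\le M-2$ by (4). Define its behavior arbitrarily on answers that cannot occur.

A round involves at most $2B$ functions $v$ and $h$, where we take $h=0$ for a sweep. Call round $i$ *good* if the first maximizer on $R_i$ of each of these functions belongs to $R$. In a good round the answers can be computed from the requests and $\Lambda_{i+1}$ alone, as follows.

- A sweep returns $g+\alpha H_{i+1}v$, by Lemma 2(i). The state $x^*$ is the first maximizer on $R_i$, and the reported action on $R_{i+1}$ is $(x^*,x^*)$. Elsewhere, any reported coordinate other than $x^*$ belongs to $\Lambda_i$. All reported moves are carried out, so their transition probabilities are known too.
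- For a call to the estimator, the maxima of $v$ and $h$ on $R$ equal their maxima on $R_i$. The least index $j$ at which both are quiet is thus at most $i$ and can be found from $\Lambda_i$. The answer depends only on $\Lambda_{j+1}$.

Consider the simulated run in which round $i$ is always answered by these rules, whether or not it is good. Its requests in round $i$ depend only on $\Lambda_i$, and its output depends only on $\Lambda_{\nu+1}$. If all its rounds are good, it coincides with the true run.

Given $\Lambda_i$, the states $x_0,\dots,x_{c_i}$ are uniformly chosen distinct members of the $N-n+c_i+1$ unlisted states of $\Omega$. A specified state is one of them with probability at most
$$\frac{c_i+1}{N-n+c_i+1}\le\frac nN .$$
Since $\nu\le n$, some simulated round fails to be good with probability at most $2Bn^2/N=1/10$.

It remains to examine the simulated output. We have $c_{\nu+1}\ge c_{M-1}\ge1$, so $x_0$ and $x_1$ are unlisted.

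Suppose that the output is a function $f$. The set $\{x\in R_{\nu+1}:f(x)\ge\delta t\}$ is determined by $\Lambda_{\nu+1}$. If $f$ is a $\delta$-solution, then by (6) this set contains $x_0$ and is disjoint from $R$, so it has at most $n$ members. The probability that it has at most $n$ members and contains $x_0$ is at most $n/(N-n)\le1/19$.

Suppose that the output is a policy $r$. Then $u_r(x_0)=0$ unless the first coordinate of $r(x_0)$ is $x_1$. Given $\Lambda_{\nu+1}$ and $x_0$, this has probability at most $1/(N-n)\le1/19$.

The true run therefore succeeds with probability at most $1/10+1/19<1/4$. This completes the proof.

The last assertion of Theorem 1 allows the method to solve the value determination equations exactly for every reported policy. So policy iteration, combined in any way with the estimator, is covered.

The example uses many actions to conceal the counter. Against deterministic methods one action suffices, at the price of exponentially many states. With one action, every reward function is available in the auxiliary problems. Here a sweep returns only $Tv$.

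**Theorem 2.** Let $K,t,k,J,\delta$ be as in Theorem 1. There are a finite set $S$ and a reward $0\le g\le1$ with the following property. For every deterministic method that estimates $u^*$ with at most $Jt^\theta/4-2$ requests, there are a transition law with one action and a $K$-estimator for which the estimate errs by at least $\delta t$ at some state.

*Proof.* Adjoin to the counter an isolated absorbing position $-1$. Lemma 1(i) holds trivially for $q=-1$. We shall partition $S$ into classes $C_q$, choose a probability distribution $\pi_q$ on each, and define the transition matrix by
$$P(x,\cdot)=\sum_lQ(q,l)\pi_l\qquad(x\in C_q).$$
For $q\ge n$, the class $C_q$ is a known single state with reward 1. The remaining states have reward 0 and are assigned while the method runs. Write $\hat f(q)$ for the mean of $f$ under $\pi_q$.

We keep a stock of probability distributions with disjoint supports among the unassigned states. Initially these are all the point masses on those states. A function $f$ is *equalized* as follows. Discard one distribution if their number is odd, and order the rest by the mean of $f$. Choose a number between the two middle means, inclusive. Pair the lower half with the upper half, and replace each pair by a mixture whose mean is that number. All members of the stock now give $f$ the same mean, and later mixtures preserve this. We take $S$ large enough that $n+2$ distributions remain after $2M$ equalizations and $n$ withdrawals, in any order.

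At request $i\le M-2$, define $h$ and $\beta$ as before, with $h=0$ for a sweep. Equalize $v$ and $h$, and call their common means $\bar v$ and $\bar h$. Put $c=c_{i+1}$. For each $q$ with $c<q\le c_i$, withdraw a distribution to serve as $\pi_q$, and let $C_q$ be its support.

However the construction is completed from the stock, $\hat v(q)=\bar v$ and $\hat h(q)=\bar h$ for $q\le c_i$. Thus $Pv$ is already determined, and equals $\bar v$ on all unassigned states. This answers a sweep.

For a call to the estimator, the function $d=h+\beta Pv-v$ is determined, and so is $\hat d$. For $q\le c$ the latter has the constant value $d_0=\bar h-(1-\beta)\bar v$, which lies between $\min d$ and $\max d$. For $x\in C_q$,
$$z(x)=v(x)+d(x)+\sum_{j\ge1}\beta^jE_q\hat d(Y_j).$$
Let $\tau$ be the first time $j\ge0$ with $Y_j\le c$. Define $\tilde z$ by the same formula with $Y_{\min(j,\tau)}$ in place of $Y_j$. Then $\tilde z$ is already determined, since the sum is the same for all $q\le c$. The two $j$th expectations differ by
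$$E_q\big[\hat d(Y_j)-d_0;\ \tau\le j,\ Y_j>c\big].$$
By Lemma 1(i) and the Markov property, the event here has probability at most $1/K$. Consequently
$$\frac{\min d-d_0}{K(1-\beta)}\le z-\tilde z\le\frac{\max d-d_0}{K(1-\beta)} .$$
Adding the left member to $\tilde z$ gives an answer satisfying (2) in every completion. A repeated call receives its earlier answer. On triples never requested, let the estimator return $z$.

When the method stops, take the remaining $\pi_q$, including $\pi_{-1}$, from the stock, and put their supports in the corresponding classes. At least one state is left over. Put all leftover states in $C_{-1}$, or else put all of them in $C_0$. Both choices agree with every answer given. At a leftover state $u^*$ is 0 in the first case, and at least $2\delta t$ in the second by Lemma 1(ii). The estimate errs by at least $\delta t$ in one of the two cases, and the proof is complete.

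**5. The algorithm.** We now show that the exponent in Theorem 1 is asymptotically correct for large $K$. Let $K\ge256$ and put
$$\ell=\log K,\qquad \gamma=\frac K{14\ell}>2,\qquad \rho_m=4\gamma^{-m},\qquad I=\lfloor\log(K/20)\rfloor .$$
If $D$ belongs to the auxiliary problem $(\kappa,b)$ and $\lambda>0$, then $u\mapsto Du+\lambda(y-u)$ belongs to the auxiliary problem $(\kappa+\lambda,b+\lambda y)$.

Define procedures $V_m$ recursively. Let $V_0(D,v)=v$. To compute $V_{m+1}(D,v)$, first compute $w=V_m(D,v)$ and put $D_0=D$, $y_0=v$. For $j=0,\dots,I-1$, put
$$\lambda_j=2^{j+2}\rho_m/K,\qquad D_{j+1}u=D_ju+\lambda_j(y_j-u),$$
and let $y_{j+1}$ be the estimator's answer for $D_{j+1}$ with trial function $w$. Finally return $V_m(D_I,y_I)$. The procedure $V_m$ makes $I(2^m-1)$ requests.

**Theorem 3.** Let $K\ge256$, and let any problem and any $K$-estimator be given.

(i) Suppose that $D$ belongs to $(\kappa,b)$, that $Dz=0$, and that $\kappa+\frac15\sum_{i<m}\rho_i\le2$. If $\|v-z\|\le e$, then $u=V_m(D,v)$ satisfies $\|Du\|\le\rho_me$ and $\|u-z\|\le3e$.

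(ii) From any trial function, at most $16\ell\,t^{1/\log\gamma}$ requests produce a trial function at which MacQueen's width for the original problem is at most half as large.

*Proof.* (i) For $m=0$ this follows from (1). Assume it for $m$, and consider $V_{m+1}$. We have $\sum_j\lambda_j\le2^{I+2}\rho_m/K\le\rho_m/5$, so the induction hypothesis applies to both $D$ and $D_I$. In particular, $\|Dw\|\le\rho_me$ and $\|w-z\|\le3e$.

Let $z_j$ be the zero of $D_j$, and put $e_j=2^{-j}e$. We claim that
$$\|y_j-z_j\|\le e_j\qquad(0\le j\le I). \tag{8}$$
This holds for $j=0$. Suppose it holds through some $j<I$. For $i\le j$, the parameter $\mu$ of $D_{i+1}$ is at least $\lambda_i$, and $D_{i+1}z_i=\lambda_i(y_i-z_i)$. So (1) gives
$$\|z_{i+1}-z_i\|\le e_i. \tag{9}$$
Hence $\|y_i-z\|\le2e$ and $\|y_i-w\|\le5e$ for $i\le j$. Therefore
$$\|D_{j+1}w\|\le\rho_me+5e\sum_{i\le j}\lambda_i\le2\rho_me .$$
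By (2), $\|y_{j+1}-z_{j+1}\|\le2\rho_me/(K\lambda_j)=e_{j+1}$. This proves (8), and with it (9) for all $i<I$.

By the induction hypothesis, the output $u=V_m(D_I,y_I)$ satisfies $\|D_Iu\|\le\rho_me_I$ and $\|u-z_I\|\le3e_I$. Summing (9) gives $\|z_I-z_j\|\le2e_j-2e_I$, so
$$\|u-z_j\|\le2e_j+e_I .$$
Taking $j=0$ gives $\|u-z\|\le3e$. For $j<I$, (8) gives $\|u-y_j\|\le\frac72e_j$. Since $2^I>K/40$ and $I\le\ell-4$,
$$\|Du\|\le\rho_me_I+\frac72\sum_{j<I}\lambda_je_j\le\frac{40+14I}K\,\rho_me\le\rho_{m+1}e .$$

(ii) For the original problem $\kappa=0$, and $\frac15\sum_i\rho_i<2$, so (i) applies for every $m$. By (1) we may take $e=t\|Dv\|$, the width at $v$. Let $m$ be the least integer with $\gamma^m\ge8t$. The width at $u$ is then $t\|Du\|\le t\rho_me\le e/2$. The number of requests is at most
$$\ell\,2^m\le2\ell(8t)^{1/\log\gamma}\le16\ell\,t^{1/\log\gamma}.$$
This completes the proof.

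Let $C(K,t,\delta)$ be the least number of requests with which some randomized method finds a $\delta$-solution with probability at least $1/2$, for every problem with $0\le g\le1$ and discount factor $1-1/t$, and every $K$-estimator.

**Corollary.** If $K\ge256$, $\ell=\log K$, $t\ge2$ and $0<\delta\le1/(5K\ell)$, then
$$\frac{\log(1/\delta)}{8\log(5K\ell)}\;t^{1/\log(4K\ell)}-2\ \le\ C(K,t,\delta)\ \le\ 16\ell\,\lceil\log(2/\delta)\rceil\;t^{1/\log(K/(14\ell))}+1 .$$

*Proof.* The width at $v=0$ is at most $t$. Apply Theorem 3(ii) $\lceil\log(2/\delta)\rceil$ times. One sweep then gives MacQueen's bounds, either of which is a $\delta$-solution.

For the lower bound take $B=1$ and $k=\lceil\ell\rceil+1$. Since $\ell\ge8$, we have $k\le1.25\ell$. Bernoulli's inequality gives $\varepsilon\ge1/(kK)$, so $1+1/\varepsilon\le1.26K\ell\le K^{3/2}$. As $k-1\ge\ell$,
$$\frac1\theta=\Big(1+\frac1{k-1}\Big)\log(1+1/\varepsilon)\le\log(1.26K\ell)+\frac32\le\log(4K\ell).$$
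Take $J=\lfloor\log(1/\delta)/\log(5K\ell)\rfloor\ge1$. Then
$$\delta\le(5K\ell)^{-J}\le(\varepsilon/4)^J\le\tfrac12(\varepsilon/2)^J,\qquad J\ge\frac{\log(1/\delta)}{2\log(5K\ell)} .$$
The result follows from Theorem 1.

## BIBLIOGRAPHY

[1] Allen-Zhu, Z., "How To Make the Gradients Small Stochastically: Even Faster Convex and Nonconvex SGD," Advances in Neural Information Processing Systems 31 (2018).

[2] Chung, F., P. Diaconis, and R. Graham, "Combinatorics for the East Model," Adv. Appl. Math. 27, 192-206 (2001).

[3] Cohen, M. B., J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu, "Almost-Linear-Time Algorithms for Markov Chains and New Spectral Primitives for Directed Graphs," Proc. 49th ACM Symposium on Theory of Computing (2017).

[4] Goyal, V., and J. Grand-Clément, "A First-Order Approach to Accelerated Value Iteration," arXiv:1905.09963 (2019).

[5] Graur, A., A. Sidford, and T.-W. Tu, "Randomization for Faster Exact Optimization of Discounted Markov Decision Processes," arXiv:2606.05110 (2026).

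[6] Jin, Y., I. Karmarkar, A. Sidford, and J. Wang, "Reusing Samples in Variance Reduction," arXiv:2509.02526 (2025).

[7] Lee, J., and E. K. Ryu, "Accelerating Value Iteration with Anchoring," arXiv:2305.16569 (2023).

[8] MacQueen, J. B., "A Modified Dynamic Programming Method for Markovian Decision Problems," Working Paper No. 81, Western Management Science Institute, University of California, Los Angeles (1965).

[9] Nemirovski, A., "On Parallel Complexity of Nonsmooth Convex Optimization," J. Complexity 10, 451-463 (1994).

[10] Porteus, E. L., "Some Bounds for Discounted Sequential Decision Processes," Management Science 18, 7-11 (1971).

[11] Rozhoň, V., B. Haeupler, A. Martinsson, C. Grunau, and G. Zuzic, "Parallel Breadth-First Search and Exact Shortest Paths and Stronger Notions for Approximate Distances," arXiv:2210.16351 (2022).

[12] Sidford, A., M. Wang, X. Wu, and Y. Ye, "Variance Reduced Value Iteration and Faster Algorithms for Solving Markov Decision Processes," arXiv:1710.09988 (2017).
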